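# The Exponent of a Fixed Conjunctive Query in the Description Logic SHIQ

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjunctive query entailment in the Description Logic $\mathcal{SHIQ}$ is 2ExpTime-complete, but this says little about the cost of any given query. We study the *exponent* of a query: the infimum of all $e$ such that its entailment from a knowledge base of size $m$ can be decided in time $2^{O(m^e)}$. For every union $q$ of Boolean conjunctive queries over concept and role names, without individual names, we define a computable integer $\kappa(q)$. We prove that, over knowledge bases with acyclic ABoxes, the exponent of $q$ lies between $\kappa(q)$ and $\max\{\kappa(q),2\}+1$. No complexity assumption is used. Over arbitrary ABoxes, we determine the exponent up to an additive constant for all queries in which every variable occurs in a concept atom. It follows that the time bound $2^{p(m)2^{p(n)}}$, stated by Glimm, Horrocks, Lutz, and Sattler for queries of size $n$ and a polynomial $p$, fails already for queries with two variables.

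## 1. Introduction

Description Logics (DLs) are the formal basis of ontology languages such as OWL. A DL knowledge base (KB) combines an ontology, which describes a domain in general terms, with an ABox of facts about named individuals. Since the facts may be incomplete, a query is entailed only if it holds in every model of the KB.

For the DL $\mathcal{SHIQ}$, consistency is ExpTime-complete (Tobies, 2001), while entailment of unions of conjunctive queries (UCQs) is 2ExpTime-complete (Glimm, Horrocks, Lutz, & Sattler, 2008; Lutz, 2008). In applications, ontologies are often large and queries small. One therefore wants to know how the running time grows with the size $m$ of the KB when the query, of size $n$, stays fixed. Glimm et al. (2008, Theorem 32) state the bound $2^{p(m)2^{p(n)}}$ for a polynomial $p$. By this bound, a fixed query would contribute only a constant factor to $p(m)$.

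We show that the query in fact controls the degree of the polynomial, and we identify the property of the query that is responsible. Call the infimum of all $e$ for which time $2^{O(m^e)}$ suffices the *exponent* of the query. Throughout, query atoms use concept names and role names. Our results are as follows.

1. Every Boolean UCQ $q$ without individual names has a computable *cable width* $\kappa(q)\in\mathbb N$. Over KBs with acyclic ABoxes, its exponent lies between $\kappa(q)$ and $\max\{\kappa(q),2\}+1$ (Theorem 20). There is no restriction on the shape of $q$ or on repeated symbols, and both bounds are unconditional. For $\kappa(q)\ge2$, improving the lower bound for even one query would separate P from NP.
2. Over arbitrary ABoxes, and with individual names allowed in the query, we determine the exponent up to an additive constant whenever every variable occurs in a concept atom (Theorem 22).
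3. No algorithm achieves the bound $2^{p(m)2^{p(n)}}$ (Corollary 13). In the setting of the first result, a set of queries admits this bound if and only if its cable width is bounded (Corollary 21).

The third result does not affect the decidability, 2ExpTime-completeness, or data complexity results of Glimm et al.

Cable width is not a function of the graph of the query. For example,
$$q_k=\{A(x),\ r_1(x,y),\dots,r_k(x,y),\ B(y)\}$$
has cable width $k$, but removing $B(y)$ lowers the width to $0$. The width is the largest value of a certain flow in a tree-shaped match that cannot be simplified. A flow of value $k$ lets a KB of size about $m$ compare tapes with $m^k$ cells. If all flows have value at most $k$, the corresponding cuts show that about $m^k$ bits describe how a subtree of a model interacts with its surroundings.

Sections 2 and 3 give preliminaries and related work. Section 4 explains the idea on an example, and Section 5 defines cable width. Section 6 presents the lower bound and Section 7 the decision procedure. Complete proofs are in the appendix.

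## 2. Preliminaries

### 2.1 Syntax and Semantics of SHIQ

A *role* is a role name $r$ or its inverse $r^-$. A KB $\mathcal K=(\mathcal T,\mathcal R,\mathcal A)$ has three finite parts:

- The role box $\mathcal R$ contains role inclusions and declares some role names transitive. Their inverses are then also called transitive. We write $\sqsubseteq^*$ for the induced sub-role relation. A role is *simple* if it has no transitive sub-role.
- The TBox $\mathcal T$ contains inclusions between concepts. Concepts are built from concept names by Boolean operations, $\forall r.C$, $\exists r.C$, and, for simple $r$, ${\leqslant}j\,r.C$ and ${\geqslant}j\,r.C$.
- The non-empty ABox $\mathcal A$ contains assertions $C(a)$, $r(a,b)$, $\neg r(a,b)$, and $a\neq b$.

The semantics is the standard one, without the unique name assumption. $\mathcal{SHIF}$ is the fragment whose only number restrictions are functionality axioms. The size of a KB or query is its number of symbols, with numbers in binary. We always write $m$ for the size of the KB and $n$ for the size of the query.

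Glimm et al. fix the set of transitive role names in advance. Under that convention our upper bounds are unchanged, and our lower bounds apply to queries whose role names lie outside that set.

An ABox is *acyclic* if it has only assertions $C(a)$ and $r(a,b)$, and the latter form an undirected forest without loops or parallel edges. Such an ABox can be connected with a fresh role and rolled up into one concept assertion of linear size. This preserves the entailment of queries without individual names.

### 2.2 Conjunctive Queries and Their Exponents

A Boolean *conjunctive query* is a finite non-empty set of atoms $A(t)$ and $r(t,t')$. Here $A$ is a concept name, $r$ is a role name, and $t,t'$ are existentially quantified variables or individual names. A *UCQ* is a finite disjunction of such queries. We write $\mathcal K\models q$ if every model of $\mathcal K$ has a match for some disjunct of $q$. The concept and role names of $q$ form its signature $\Sigma$.

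**Definition 1.** The *exponent* $\mathrm{ex}(q)$ is the infimum of all $e\geq 0$ such that a deterministic Turing machine decides, given a $\mathcal{SHIQ}$ KB $\mathcal K$, whether $\mathcal K\models q$ in time $2^{O(m^e)}$. We define $\mathrm{ex}_0(q)$ in the same way for KBs with acyclic ABoxes.

**Definition 2.** A UCQ is *typed* if, in each disjunct, every variable occurs in a concept atom. It is *minimal* if no disjunct maps homomorphically to another and every endomorphism of a disjunct is an automorphism. Homomorphisms of queries fix individual names.

The *graph* of a disjunct has the variables as vertices and one undirected edge for each role atom between variables. A *bond* is an inclusion-minimal set of edges whose removal increases the number of connected components. We write $\beta(q)$ for the largest size of a bond in the graph of a disjunct, or $0$ if there is none.

Every UCQ is equivalent to a minimal one, obtained by taking cores and deleting redundant disjuncts. This operation keeps a typed query typed.

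## 3. Related Work

Most complexity results on query entailment vary the logic and admit all queries. The problem is 2ExpTime-hard for $\mathcal{ALCI}$ (Lutz, 2008), for $\mathcal{SH}$ (Eiter, Lutz, Ortiz, & Šimkus, 2009), and for $\mathcal S$ (Ibáñez-García, Jung, Michielini, & Murlak, 2025). The queries in these reductions grow with the input.

Glimm and Kazakov (2008) prove 2ExpTime-hardness for $\mathcal{SHI}$ with role conjunctions. The idea of addressing tape cells by choices of transitive sub-roles comes from their work. We use many sub-roles per atom, and we carry out the construction inside a match of an arbitrary given query.

The closest classification is due to Figueira (2020). He shows that containment of unions of conjunctive two-way regular path queries, with graphs from a given class, is in PSpace or ExpSpace-complete according to whether the class has bounded *bridgewidth*. Bridgewidth is the measure $\beta$ above. Related syntactic measures give ExpTime fragments of propositional dynamic logic with intersection (Göller, Lohrey, & Lutz, 2009; Figueira, Figueira, & Pin, 2023). These results concern syntactically defined classes and do not give the exponent of a fixed query.

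For evaluation over databases, Grohe (2007) characterizes the tractable classes of queries of bounded arity, and Marx (2010) gives nearly tight exponents. Barceló, Feier, Lutz, and Pieris (2019) and Feier (2022) characterize fixed-parameter tractability for ontology-mediated queries, with the ontology as part of the parameter. All these lower bounds rest on complexity assumptions.

We borrow several ideas. As in Grohe's proof, our hard instances map homomorphically to a core. Minimal models of homomorphism-closed queries also serve as hardness gadgets in the work of Amarilli and Ceylan (2022). Our algorithm uses representative sets, a method from parameterized algorithms (Monien, 1985; Bodlaender, Cygan, Kratsch, & Nederlof, 2015).

## 4. Cables by Example

We write $[M]$ for $\{1,\dots,M\}$.

**Example 3.** Consider $q_k$, and give each $r_i$ transitive sub-roles $s_{i,1},\dots,s_{i,M}$. Take one edge that carries all these roles, and attach an $M$-ary tree of depth $k$ to each of its ends. On level $i$, the edge to the $d$-th child carries $s_{i,d}$ and all $s_{j,d'}$ with $j\ne i$. Direct all edges from the left leaves towards the right leaves.

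Each leaf corresponds to a tuple in $[M]^k$. A left leaf and a right leaf are related by $r_i$ exactly when their tuples agree at position $i$. Now label some left leaves with $A$ and some right leaves with $B$. Then $q_k$ has a match if and only if the two sets of tuples intersect.

A KB of size about $M$ can thus use $q_k$ as a disjointness test on $M^k$ bits. Two features of the example lead to the general definition.

First, the intended match must be the only way to satisfy the query. Without the atom $B(y)$, the first edge at any $A$-leaf already gives a match, and the test is useless. We therefore consider only matches that cannot be simplified.

Second, a position of the tuple can be carried in two ways. A transitive role carries it along a path, and a choice among $M$ children carries it to all descendants. Each of these resources holds only one position. In a general query, a position may pass through several resources on its way between the two trees. We call such a route a *wire*, and a family of disjoint wires a *cable*.

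## 5. Cable Width

In this section, $q$ is a UCQ without individual names.

### 5.1 Wired Forests

We represent transitive sub-roles by *colors*, so that the definitions do not depend on a KB.

**Definition 4.** A *network* is a set of *plain facts* $A(v)$, $r(u,v)$ and *colored facts* $r(c;u,v)$. Here $A,r\in\Sigma$, $u$ and $v$ are vertices, and $c$ is a color. A *homomorphism* maps vertices to vertices and colors to colors, and preserves facts. The *closure* $\mathrm{cl}(N)$ is obtained with the rules
$$r(c;u,v),\ r(c;v,w)\ \Rightarrow\ r(c;u,w),\qquad r(c;u,v)\ \Rightarrow\ r(u,v).$$
We write $N\models q$ if the plain facts of $\mathrm{cl}(N)$ satisfy $q$.

Distinct vertices are *adjacent* if they occur in a common fact. A network is a *wired forest* if this graph is a forest and, for each of its facts $r(c;u,v)$,

- $u\ne v$ and $r(u,v)$ is a fact, and
- if $r(c;v,u)$ is a fact, then so is $r(u,u)$.

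It is *tidy* if the facts of each color use one role name and form a simple directed path. A *morphism* of wired forests is a homomorphism that identifies no two adjacent vertices.

**Definition 5.** A *section* of a morphism $h\colon F\to P$ is a morphism $g\colon P\to F$ such that $h\circ g$ is the identity. A finite wired forest $P\models q$ is *critical* if every morphism to $P$ from a wired forest $F\models q$ has a section.

Informally, a critical forest ceases to satisfy $q$ if any part of it is removed or pulled apart.

**Lemma 6.** *Every wired forest that satisfies $q$ receives a morphism from a critical forest. Every critical forest is tidy, and its number of colors is at most the number of role atoms of some disjunct.*

### 5.2 Wires and Cables

**Definition 7.** Let $P$ be a finite tidy wired forest and $e$ an edge of $P$. For a fact $f$ in the component of $e$, the set $\mathrm{res}_e(f)$ of its *resources* contains

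- the color of $f$, if it has one, and
- all vertices on the paths from $e$ to the vertices of $f$, including the vertices of $f$, but excluding the two ends of $e$.

Let $f_0,f_1$ be facts on opposite sides of $e$. A *wire* is a non-empty sequence of resources that starts in $\mathrm{res}_e(f_0)$ and ends in $\mathrm{res}_e(f_1)$, such that any two consecutive members lie in a common set $\mathrm{res}_e(f)$. A *$k$-cable* consists of $e$, $f_0$, $f_1$, and $k$ pairwise disjoint wires.

The *cable width* $\kappa(q)$ is the largest $k$ such that some critical forest for $q$ has a $k$-cable, or $0$ if there is no cable.

Vertices on opposite sides of $e$ are never resources of the same fact. Hence every wire contains a color, and $\kappa(q)\le n$.

For $q_k$, let $P$ be a directed path with $2k+1$ edges, from a vertex labeled $A$ to a vertex labeled $B$. For each $i$, let a color $c_i$ with role $r_i$ run along the whole path. In a wired forest that maps to $P$, any match of $q_k$ uses $k$ colors along one path, and this path maps bijectively onto $P$. So $P$ is critical.

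Let $u_i$ and $v_i$ be the vertices at distance $i$ from the middle edge. The wires $(u_i,c_i,v_i)$ join the two concept facts and form a $k$-cable. With Lemma 6, we get $\kappa(q_k)=k$. Without $B(y)$, critical forests have at most two vertices, and the width is $0$.

A query can have infinitely many critical forests, but they are definable in monadic second-order logic. This gives the following.

**Lemma 8.** *The number $\kappa(q)$ is computable from $q$.*

## 6. The Lower Bound

### 6.1 From Cables to Disjointness Tests

Fix a finite tidy wired forest $P$ with a $k$-cable, where $k\ge1$. Let $e=\{o_0,o_1\}$, with $f_\sigma$ on the side of $o_\sigma$. If $f_\sigma$ is a plain fact $r(u,v)$ and $P$ has a fact $r(c;u,v)$, we use the colored fact instead. This only enlarges its set of resources.

Number the wires from $1$ to $k$. For a vertex $v$ in the component of $e$, let $I(v)\subseteq[k]$ be the set of wires that contain a vertex on the path from $e$ to $v$.

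**Definition 9.** Let $\Omega=[M]\times\{0,1\}$. The elements of $\Omega$ are *digits*, and those of $\Omega^k$ are *codes*. For a code $a$, the *$a$-copy* of a fact is obtained by replacing each vertex $v$ with $(v,a|_{I(v)})$, and each color $c$ on wire $i$ with $(c,a_i)$. Other colors are unchanged.

For $U\subseteq\Omega^k$, the *block* $B_\sigma(U)$ contains the $a$-copies of $f_\sigma$ for $a\in U$, and all copies of all other facts on side $\sigma$. Its *top* is the unique copy of $o_\sigma$.

An *expansion* of $P$ is built from a tree of blocks in which adjacent blocks have opposite sides. The blocks have disjoint vertices but share their colors. The tops of adjacent blocks are joined by all copies of the facts on $e$. One copy of every other component of $P$ is added. A *collision* is a pair of adjacent blocks whose sets $U$ intersect.

An expansion is a wired forest, and forgetting the digits gives a morphism to $P$, the *projection*. Since every wire meets $\mathrm{res}_e(f_\sigma)$, the $a$-copy of $f_\sigma$ determines $a$.

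**Lemma 10.** *The projection of an expansion has a section if and only if the expansion has a collision.*

### 6.2 From Disjointness Tests to Computations

We let blocks of side $0$ represent configurations of an alternating Turing machine, and blocks of side $1$ its steps. For each cell other than the one being written, a step block occupies at least half of the codes for that cell. To avoid a collision, both adjacent configurations must occupy the remaining half. They therefore agree on that cell.

**Lemma 11.** *Let $P$ be as above and $L\in\mathrm{DTime}(2^{\ell^k})$. From a word $z$ of length $\ell$ one can compute, in polynomial time, a $\mathcal{SHIF}$ KB $\mathcal K_z$ of size $O(\ell\log\ell)$ whose ABox is a single concept assertion, such that:*

1. *If $z\in L$, there are a collision-free expansion $E$ and a model of $\mathcal K_z$ whose $\Sigma$-facts are exactly the plain facts of $\mathrm{cl}(E)$.*
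2. *If $z\notin L$, every model of $\mathcal K_z$ contains a homomorphic image of the plain facts of $\mathrm{cl}(E)$, for some expansion $E$ with a collision.*

**Theorem 12.** *Every UCQ $q$ without individual names satisfies $\mathrm{ex}_0(q)\ge\kappa(q)$. This holds already for $\mathcal{SHIF}$ KBs with one ABox assertion.*

*Proof.* Let $k=\kappa(q)\ge1$, and let $P$ be critical with a $k$-cable. By criticality and Lemma 10, an expansion satisfies $q$ exactly when it has a collision. Hence $z\in L$ if and only if $\mathcal K_z\not\models q$.

By the time hierarchy theorem (Hartmanis & Stearns, 1965), we can choose $L$ outside $\mathrm{DTime}(2^{\ell^k/2})$. An entailment algorithm with running time $2^{O(m^{k-\varepsilon})}$ would decide $L$ in time $2^{o(\ell^k)}$, a contradiction. ∎

**Corollary 13.** *There is no polynomial $p$ and function $f$ such that conjunctive query entailment in $\mathcal{SHIQ}$ can be decided in time $2^{p(m)f(n)}$, even for queries with two variables.*

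*Proof.* Apply Theorem 12 to $q_k$ with $k$ larger than the degree of $p$. ∎

The conflict with Glimm et al. (2008) can be traced to the proof of their Lemma 29. There, an exponential-time algorithm is applied to a KB of size $2^{p(n)\log p(m)}=p(m)^{p(n)}$. This yields a bound of the form $2^{p(m)^{p(n)}}$, rather than the stated $2^{p(m)2^{p(n)}}$.

## 7. The Decision Procedure

Up to Theorem 22, $q$ is a UCQ without individual names.

### 7.1 Frames

After a linear transformation, concept assertions use only concept names, and each TBox axiom is Boolean or has one of the forms
$$A\sqsubseteq\forall r.B,\qquad A\sqsubseteq{\geqslant}j\,r.B,\qquad A\sqsubseteq{\leqslant}j\,r.B.$$
We read $\exists r.B$ as ${\geqslant}1\,r.B$ and call the last two forms *counting axioms*. For each $A\sqsubseteq\forall r.B$ and each transitive $s\sqsubseteq^*r$, we add
$$A\sqsubseteq\forall s.X_{s,B},\qquad X_{s,B}\sqsubseteq\forall s.X_{s,B},\qquad X_{s,B}\sqsubseteq B.$$
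Every model satisfies these axioms when the fresh name $X_{s,B}$ is interpreted as $B\sqcap\forall s.B$. There are now $O(m^2)$ concept names. Fix a sufficiently large $D=O(m\log m)$ with $D\ge 2m$.

**Definition 14.** A *frame* has a set of *roots*, onto which the individual names of $\mathcal K$ are mapped, and a tree below each root. Each node has at most $D$ children, which are numbered. The *neighbors* of a node are its parent and its children. In addition, all roots are neighbors of each other and of themselves.

Each node has a *type*, which is a set of concept names. If $u,v$ are neighbors or equal, they have a *label* $\mathrm{lab}(u,v)$. This is a set of roles closed under super-roles, and $\mathrm{lab}(v,u)$ consists of their inverses. We require:

- **(F1)** Types satisfy the Boolean axioms, and the $\forall$-axioms hold between neighbors.
- **(F2)** A transitive role in $\mathrm{lab}(u,v)\cap\mathrm{lab}(v,u)$ is in $\mathrm{lab}(u,u)$.
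- **(F3)** The roots, with their types and labels, form a model of $\mathcal R$ and $\mathcal A$.

A node is *saturated* if its children can be given positive multiplicities such that the counting axioms hold at the node when its neighbors are counted.

The network $N(S)$ of a frame $S$ has the plain $\Sigma$-facts given by the types and labels. It also has $r(s;u,v)$ whenever $u\neq v$, $r\in\Sigma$, and $s\in\mathrm{lab}(u,v)$ is transitive with $s\sqsubseteq^*r$.

The colors of $N(S)$ are thus transitive roles. If $S$ has one root, $N(S)$ is a wired forest. We write $S\models q$ for $N(S)\models q$. The next lemma is a form of the usual forest model property.

**Lemma 15.** *$\mathcal K\not\models q$ if and only if there is a frame $S\not\models q$ all of whose nodes are saturated.*

### 7.2 Interfaces

Consider an edge of a frame from a parent $v$ to a child $u$. Its *state* $\tau$ consists of the types of $u$ and $v$ and all labels on these two nodes. There are $2^{O(m^2)}$ states.

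The edge splits the frame into a *context* $C$ and a *$\tau$-tree* $T$, and we write the frame as $C[T]$. The context omits the proper descendants of $u$. The $\tau$-tree consists of $v$, $u$, and the descendants of $u$. Any context and tree with the same state can be combined.

An *address* is a marker, *in* or *out*, followed by a word over $\{0,\dots,D\}$. The letter $0$ stands for the parent and $j\ge1$ for the $j$-th child. Each node in the tree containing the edge has one address. It describes the simple path to that node from $u$ (*in*) or from $v$ (*out*), whichever is nearer. The *length* of an address is the length of its word.

**Definition 16.** Fix $k\ge2$. A *fragment* is a network whose vertices are addresses or come from a fixed set of $n$ *free* vertices, and whose colors are transitive roles or come from a fixed set of $n$ *free* colors. Its *cost* is the number of its transitive roles plus the number of distinct prefixes of positive length of its addresses. An *interface* is a set $\Phi$ of fragments of cost at most $k$.

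For a context or $\tau$-tree $Z$, the network $J(Z,\Phi)$ is the union of $N(Z)$ and the fragments in $\Phi$. The free elements of different fragments are renamed apart, and each node of $Z$ that has an address is identified with it. We say that $Z$ *respects* $\Phi$ if

- $J(Z,\Phi)\not\models q$, and
- $\Phi$ contains every fragment of cost at most $k$ that maps into $\mathrm{cl}(J(Z,\Phi))$ with addresses and transitive roles fixed.

There are at most $(O(kD))^k$ choices for the prefixes and roles of a fragment of cost at most $k$. Such a fragment has at most $n+k+2$ vertices and $n+k$ colors. The number $b$ of these fragments therefore satisfies
$$b\le 2^{\mathrm{poly}(n+k)}D^k.$$

We treat two cases together:

- **(A)** The ABox is a single concept assertion, and $k\ge\max\{\kappa(q),2\}$.
- **(B)** The ABox is arbitrary, and $k\ge\max\{\beta(q),2\}$.

**Lemma 17.** *In cases (A) and (B), $C[T]\not\models q$ if and only if $C$ and $T$ respect a common interface.*

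This is the main step. The difficulty in case (A) is that a critical forest can be folded, so that many of its edges land on the edge between $C$ and $T$. Menger's theorem gives small cuts at each of these edges, but they refer to different sets of resources and need not be nested. The proof constructs one submodular function for which all of them are small. A Gomory–Hu tree of this function then supplies nested cuts.

### 7.3 The Algorithm

Let $\mathbf T_i(\tau)$ be the set of $\tau$-trees of depth at most $i$ in which all nodes of depth less than $i$ are saturated. Depth is measured from $u$, and the parent $v$ is disregarded. Let $H=2^{O(m^2+b)}$ be the number of pairs of a state and an interface.

Lemma 17 concerns one edge at a time and does not relate the interfaces of consecutive edges. The algorithm therefore stores actual trees, and uses interfaces only to decide which trees to discard.

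**Definition 18.** Let $\mathbf R_0(\tau)=\mathbf T_0(\tau)$. For $i<H$, compute $\mathbf R_{i+1}(\tau)$ in two steps:

1. Form all $\tau$-trees in which $u$ is saturated and the trees at its children belong to the sets $\mathbf R_i$.
2. For each interface, keep one of these trees that respects it, if there is one.

Answer "not entailed" if and only if some frame $S\not\models q$ has saturated roots and has members of the sets $\mathbf R_H$ at all children of roots.

**Lemma 19.** *The algorithm is correct in cases (A) and (B). It can be implemented to run in time $2^{2^{\mathrm{poly}(n+k)}D^{k+1}}$ in case (A) and $2^{2^{\mathrm{poly}(n+k)}D^{k+2}}$ in case (B). If $\mathrm P=\mathrm{NP}$, then time $2^{O(D^k)}$ suffices in case (A) for fixed $q$ and $k$.*

### 7.4 The Exponent of a Query

Since $D=O(m\log m)$, Lemma 8, Theorem 12, and Lemma 19 give the main result.

**Theorem 20.** *For every UCQ $q$ without individual names, the integer $\kappa(q)$ is computable, and the exponent of $q$ over $\mathcal{SHIQ}$ KBs with acyclic ABoxes satisfies*
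$$\kappa(q)\ \le\ \mathrm{ex}_0(q)\ \le\ \max\{\kappa(q),2\}+1.$$
*If $\mathrm{ex}_0(q)>\kappa(q)\ge2$ for some such $q$, then $\mathrm P\ne\mathrm{NP}$.*

**Corollary 21.** *Let $\mathcal Q$ be any set of UCQs without individual names. Entailment of queries from $\mathcal Q$ over $\mathcal{SHIQ}$ KBs with acyclic ABoxes can be decided in time $2^{p(m)2^{p(n)}}$, for some polynomial $p$, if and only if $\kappa$ is bounded on $\mathcal Q$.*

*Proof.* If $\kappa$ is bounded, use Lemma 19 with one $k$ for all queries. Otherwise, apply Theorem 12 to a query whose width exceeds the degree of $p$. ∎

In a typed query, no variable can be matched to a vertex without concept names. This allows every bond to be turned into a cable, which complements the upper bound of case (B).

**Theorem 22.** *Let $q$ be a minimal typed UCQ, possibly with individual names. Over arbitrary $\mathcal{SHIQ}$ KBs,*
$$\beta(q)\ \le\ \mathrm{ex}(q)\ \le\ \max\{\beta(q),2\}+2.$$
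*The upper bound holds for all UCQs.*

## 8. Conclusions

The exponent of a fixed conjunctive query in $\mathcal{SHIQ}$ can be arbitrarily large. For UCQs without individual names and KBs with acyclic ABoxes, cable width determines it to within one whenever the width is at least two. For typed queries, the largest bond of the minimized query determines it to within an additive constant over all KBs.

We have not classified untyped queries over cyclic ABoxes or with individual names. A match may then depend on a part of the ABox that the TBox cannot reproduce, and the expansions of Section 6 do not cover this situation. We have also not determined the complexity of computing $\kappa$.

## Appendix A. Complete Proofs

### Proof of Lemma 6

Let $F$ be a wired forest with a match of a disjunct of $q$. A walk from $u$ to $v\ne u$ traverses every edge of the path from $u$ to $v$ in that direction. A closed walk at $u$ traverses some edge at $u$ in both directions. By Definition 4, each atom is therefore witnessed by a plain fact of $F$ or by a simple path of one color.

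Choose a witness for each atom. Give each chosen path a new color of its own, and add the plain facts that it implies. We call the result a *trace* of $F$. It is a finite tidy wired forest that satisfies $q$. It has a morphism to $F$ that is the identity on vertices.

Fix a trace $F_0$ of $F$, and consider all traces, of any wired forests, that have a morphism to $F_0$. Each of their colored paths maps injectively into a colored path of $F_0$. So there are finitely many of them up to isomorphism. Choose one, $F_1$, that is minimal in the preorder given by morphisms.

Let $P$ have the fewest facts among the wired forests with morphisms to and from $F_1$. No color of $P$ occurs in both directions on an edge, so the image of an endomorphism of $P$ is again a wired forest. Hence every endomorphism of $P$ is an automorphism.

Now let $h\colon F'\to P$ be a morphism with $F'\models q$. A trace of $F'$ maps to $F_1$, so by minimality $F_1$ maps to this trace. We obtain a morphism $g\colon P\to F'$, and $g\circ(h\circ g)^{-1}$ is a section of $h$. Thus $P$ is critical, and it maps to $F$.

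Finally, let $P$ be any critical forest. The morphism from a trace of $P$ to $P$ has a section $g$. This section is the identity on vertices and injective on colors. The facts of a color $c$ map to facts of $g(c)$, and all facts of $g(c)$ map back to facts of $c$. So $c$ and $g(c)$ occupy the same path with the same role name. This proves the second statement. ∎

### Proof of Lemma 8

We regard tidy forests with colors from $[n]$ as forests labeled over a finite alphabet. Satisfiability of monadic second-order (MSO) sentences over finite labeled forests is decidable (see Courcelle & Engelfriet, 2012).

Being a wired forest, being tidy, and satisfying $q$ are MSO properties. So is having a $k$-cable. It asks for $e$, $f_0$, $f_1$, and $k$ disjoint sets of resources, each of which is connected through common facts and meets both $\mathrm{res}_e(f_0)$ and $\mathrm{res}_e(f_1)$.

To test whether a tidy $P\models q$ is critical, it suffices to consider morphisms from traces. Indeed, a section into a trace of $F$ yields a section into $F$. Each atom contributes to a trace at most one vertex over each vertex of $P$. We may therefore restrict attention to wired forests $F$ with vertices in $V(P)\times[n]$ and colors in $[n]$, and to morphisms that project to the first coordinate.

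Such an $F$ is described by a finite amount of information at each vertex and edge of $P$. In a forest, this information can be encoded by a fixed number of vertex sets. A section is described by a partition of $V(P)$ into $n$ sets and a map on colors. Sets of vertices of $F$ correspond to $n$-tuples of sets of vertices of $P$, so MSO statements about $F$ translate into MSO statements about $P$. Criticality is thus effectively expressible in MSO.

It remains to test, for each $k\le n$, whether a critical forest with a $k$-cable exists. ∎

### Proof of Lemma 10

If a code $a$ belongs to the sets of two adjacent blocks, then the $a$-copies of the facts in and between these blocks give a section on the component of $e$. The other components have their own copies.

Conversely, let $g$ be a section. It sends $e$ to the edge between two adjacent blocks. Since all edges between blocks project to $e$, it sends each side of $e$ into the corresponding block. Each fact $f$ of this component is sent to the $a^f$-copy of $f$ for some code $a^f$.

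Let $y$ be a resource on wire $i$. Then $g(y)$ carries a digit with index $i$. We claim that this digit equals $a^f_i$ whenever $y\in\mathrm{res}_e(f)$. For a color, this is the definition of a copy. For a vertex, it holds because the digits of a vertex copy are inherited along every edge that leads away from the top.

The digit is therefore constant along each wire, so $a^{f_0}=a^{f_1}$. This code belongs to the sets of both blocks. ∎

### Proof of Lemma 11

**The machine.** Since $\mathrm{ASpace}(\ell^k)=\mathrm{DTime}(2^{O(\ell^k)})$ (Chandra, Kozen, & Stockmeyer, 1981), $L$ is accepted by an alternating machine that halts on all branches and uses one binary tape with $M^k$ cells. Here $M=O(\ell)$ is a power of two. Initially the first $M$ cells hold an encoding of $z$, and all others hold $0$.

We write a code as $(x,t)$, with a *cell* $x\in[M]^k$ and $t\in\{0,1\}^k$.

Along the path from $o_\sigma$ to $f_\sigma$, the set $I(v)$ starts empty and grows by at most one element per step. It reaches size at least $k-1$, because $f_\sigma$ has at most one color. Choose a vertex on this path with $|I(v)|=k-1$. Call it the *gate* of side $\sigma$, and let $i_\sigma$ be the missing index. Number the cells so that coordinate $i_0$ is least significant.

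**The encoding.** Blocks of side $0$ are configurations and blocks of side $1$ are steps. Each block has $O(\log M)$ bits of *control data*. For a configuration, these record the state, the head position, the scanned symbol, the position and value of the last write, and whether it is initial. For a step, they record the transition and the head position before the move.

A configuration with an existential state has one step block as a child, for some applicable transition. One with a universal state has a child for each applicable transition. A step block has one child, with updated state, head position, and last write. Rejecting states are forbidden.

In a configuration block $B_0(U)$, cell $x$ *holds* $1$ if $(x,\bar0)\in U$, and $0$ otherwise. We impose two conditions.

- **(B1)** In a block of side $\sigma$, of any two codes that differ only in the bit $t_{i_\sigma}$, at least one is in $U$. In a step block, the cell at the head position is exempt.
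- **(B2)** In a configuration block, the head cell holds the scanned symbol, and the cell written last holds the written value. The initial block holds the initial tape.

Suppose that an expansion meets these requirements and has no collision. Consider a step block and a cell $x$ that is not exempt. By (B1), the step block and its two neighbors each contain at least half of the codes $(x,t)$. Both neighbors therefore contain exactly those codes $(x,t)$ that the step block omits. So they hold the same symbol in $x$. With (B2), the configuration blocks form an accepting computation tree.

Conversely, take an accepting computation tree. Give a configuration all codes $(x,t)$ for which the parity of $t$ differs from the content of $x$. Give a step the codes that its parent omits, except those of the head cell. This meets the requirements and causes no collision.

**The KB.** We use a functional role $\mathsf{up}$ that points from a child to its parent, and the following roles:

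- for each color $\gamma$ of the expansions, with role name $r$, a transitive role $s_\gamma\sqsubseteq r$;
- for each role name $r\in\Sigma$, a transitive role $t_r$ with $t_r\sqsubseteq t_r^-$ and $t_r\sqsubseteq r$;
- for each role $s$ among the $s_\gamma$, the role names in $\Sigma$, and their inverses, a role $g_s$ with $g_s\sqsubseteq\mathsf{up}$ and $g_s\sqsubseteq s$.

There are $O(M)$ roles, and $\mathsf{up}$ is simple. The concept $\exists t_r.\top$ forces an $r$-loop. The concept $\exists g_s.\top$ forces an $s$-edge to the parent.

Fresh concept names store a record at each element. The record names a vertex $v$ of $P$, and contains in binary the digits indexed by $I(v)$ and the control data. From the gate down to $f_\sigma$, it also contains a bit $\mathsf{On}_d$ for each $d\in\Omega$. A code $a$ is in $U$ if $\mathsf{On}_{a_{i_\sigma}}$ holds at the copy of the gate given by the other digits of $a$. The TBox states the following.

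1. Each copy of a vertex has the children prescribed by Definition 9. This takes one restriction $\exists\mathsf{up}^-.C$ for each child vertex and, if the child has a new index, each new digit. Inherited bits are copied along $\mathsf{up}^-$.
2. Each fact copy is forced at its deepest vertex, by a concept name, $\exists t_r.\top$, or $\exists g_s.\top$. A color $(c,d)$ on wire $i$ is forced only if the record has no digit with index $i$ or that digit is $d$. A copy of $f_\sigma$ is forced only if the corresponding bit $\mathsf{On}_d$ is set. When the record contains digit $i_\sigma$, an auxiliary concept name stores this bit.
3. The gates satisfy (B1) and (B2). Both can be checked there, because a gate holds the bits of all codes that extend its $k-1$ digits.
4. The top of a block generates the tops of its child blocks, with their control data. Each non-initial top forces the copies of the facts on $e$. The initial top also generates the other components of $P$, attached by $\mathsf{up}$ alone.

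The ABox asserts the record of the initial top. For fixed $P$ and a fixed machine, this takes $O(M)$ axioms of size $O(\log M)$, together with axioms of polylogarithmic total size for the control data.

If $z\in L$, take the collision-free expansion above with its intended records. Interpret $s_\gamma$ by the transitive closure of the edges of color $\gamma$, $t_r$ by the required loops, and $g_s$ by the required edges to parents. This gives the model in item 1 of the lemma.

In an arbitrary model, choose witnesses for the generating restrictions, starting at the named individual. Their records define an expansion $E$ that meets the requirements. As $\mathsf{up}$ is functional, every edge forced by some $\exists g_s.\top$ leads to the chosen parent. As the roles $s_\gamma$ are transitive, the plain facts of $\mathrm{cl}(E)$ map into the model. If $z\notin L$, then $E$ has a collision. ∎

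### Proof of Lemma 15

Names that do not occur in $\mathcal K$ can be interpreted as empty.

Given a saturated frame $S$, duplicate subtrees according to the multiplicities. Keep the labels between neighbors, and close them under $\mathcal R$. The closure does not change simple roles, so the counting axioms hold. The $\forall$-axioms hold by (F1) and the axioms for $X_{s,B}$.

A walk that leaves a root into its tree can reach the roots again only by returning over the same edge. By (F2) and (F3), the closure thus adds nothing between roots, and the ABox holds. We have obtained a model whose $\Sigma$-facts map into $\mathrm{cl}(N(S))$. If $S\not\models q$, it is a countermodel.

Conversely, let $\mathcal I$ be a countermodel, and take its named elements as roots. Give each root a child for every unnamed element related to it. Give every other node a child for every element related to its own element, except the element of its parent. Copy all types and labels from $\mathcal I$. Then (F1)–(F3) and the counting axioms hold. The plain facts of the closure map into $\mathcal I$, so $q$ has no match.

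It remains to bound the number of children. First keep only finitely many at each node, enough to satisfy the at-least restrictions. Each child contributes a vector in $\{0,1\}^j$ to the $j=O(m)$ counting axioms. Eisenbrand and Shmonin (2006) show that a non-negative integer combination of such vectors equals a non-negative integer combination of at most $2j\log_2(4j)$ of them. So at most $D$ children, with suitable multiplicities, give the same counts. Delete the others. ∎

### Proof of Lemma 17

We write $N|_W$ for the facts of $N$ all of whose vertices lie in $W$. The following observation is used here and in the next proof.

**Lemma 23.** *Let $Y,X_1,\dots,X_j$ be networks, and let $W_i$ contain all vertices that $X_i$ shares with the others. Let $f$ be a fact of $\mathrm{cl}(Y\cup\bigcup_iX_i)$ such that each vertex of $f$ that occurs in $X_i$ lies in $W_i$. Then $f$ belongs to $\mathrm{cl}(Y\cup\bigcup_i\mathrm{cl}(X_i)|_{W_i})$.*

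*Proof.* The fact $f$ is a given fact or arises from a walk of one color. In the second case, cut the walk into maximal segments that lie in one of the networks. Both ends of a segment in $X_i$ lie in $W_i$. ∎

Suppose that $C[T]\not\models q$. Let $\Phi$ consist of the fragments of cost at most $k$ that map into $\mathrm{cl}(N(C[T]))$ with roles fixed and addresses sent to their nodes. Both $J(C,\Phi)$ and $J(T,\Phi)$ map into this closure in the same way. Hence $C$ and $T$ respect $\Phi$.

For the converse, suppose that both respect $\Phi$ and that $C[T]\models q$. We use a finite network $P\models q$ with at most $n$ colors, and a homomorphism $h\colon P\to N(C[T])$. A fact of $P$ is *outer* if its image is not in $N(T)$, and *inner* if its image is not in $N(C)$.

The *boundary* of $X\subseteq P$ consists of the vertices and colors that occur both in $X$ and in $P\setminus X$. Call $X$ *cheap* if the images of its boundary vertices have addresses, and these addresses and the images of its boundary colors have total cost at most $k$.

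**Claim.** *We can choose $P$, $h$, and a symmetric submodular function $\lambda$ on the subsets of $P$ such that*

1. *every $X$ with $\lambda(X)\le k$ is cheap, and*
2. *for every outer fact $f_0$ and inner fact $f_1$, some $X$ with $\lambda(X)\le k$ contains $f_0$ but not $f_1$.*

*Proof in case (A).* By Lemma 6, we can take $P$ critical and $h$ a morphism. The *depth* of a vertex $x$ of $P$ is the length of the address of $h(x)$. The depths of adjacent vertices differ by at most one.

For $j\ge1$, a *zone of level $j$* is a connected component of the subgraph of $P$ on the vertices of depth at least $j$. Zones of different levels count as different. Since the frame is a tree, the addresses of the images of all vertices in such a zone have the same prefix of length $j$.

A fact *touches* its color and every zone that contains one of its vertices. A color or zone is *split* by $X$ if it is touched both by a fact in $X$ and by a fact outside $X$. Let $\lambda(X)$ be the number of split colors and zones. This is the cut function of a hypergraph, so it is symmetric and submodular.

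A boundary vertex of depth $j$ lies in one zone of each level $1,\dots,j$, and all these zones are split. They account for all prefixes of positive length of its address. This proves the first property.

For the second, suppose first that $f_0$ and $f_1$ lie in different components of $P$. Then the component of $f_0$ has $\lambda=0$, because $P$ is tidy.

Otherwise, some edge $e$ on the path between them is mapped onto $\{u,v\}$. There are no $k+1$ disjoint wires for $e,f_0,f_1$. By Menger's theorem, a set $Q$ of at most $k$ resources meets all wires. Let $X$ consist of $f_0$ and the facts with a resource that can be reached from $\mathrm{res}_e(f_0)$, through common facts, while avoiding $Q$. Then $f_1\notin X$. Moreover, every resource shared by a fact in $X$ and a fact outside $X$ lies in $Q$. In particular, all split colors lie in $Q$.

Now consider a split zone of level $j$, and let $z$ be its vertex nearest to $e$. The ends of $e$ have depth $0$, so $z$ is not one of them. Every fact that touches the zone has $z$ as a resource, and therefore $z\in Q$. The next vertex from $z$ towards $e$ has depth less than $j$, so $z$ has depth exactly $j$. Hence $z$ determines the zone. It follows that $\lambda(X)\le|Q|\le k$.

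*Proof in case (B).* Take a disjunct with a match. Each of its atoms is witnessed by a plain fact or by a walk of one color. Obtain $P$ from the disjunct by replacing each atom of the second kind with a walk of the same length, using fresh inner vertices and a fresh color. Let $h$ be the evident homomorphism.

Let $\lambda(X)$ be the number of boundary colors, plus $k+1$ times the number of boundary vertices not mapped to $u$ or $v$. This is a weighted hypergraph cut function, and it has the first property.

Regard the binary facts of $P$ as edges. They form a subdivision of the graph of the disjunct. The edges mapped onto $\{u,v\}$ separate $f_0$ from $f_1$. A minimal separating subset $G$ of them is empty or a bond. A bond of a subdivision either consists of two parts of one original edge or corresponds to a bond of the original graph. So $|G|\le k$.

Let $X$ be the set of facts in the component of $f_0$ after removing $G$. Its boundary vertices are ends of edges in $G$, and its boundary colors occur in $G$. Hence $\lambda(X)\le k$. This proves the claim.

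**Nesting the cuts.** Every symmetric submodular function has a Gomory–Hu tree (Gomory & Hu, 1961; Goemans & Ramakrishnan, 1995). This is a tree on the ground set with the following property: for any two elements, some edge on the path between them induces a bipartition of minimum value among all bipartitions that separate them.

Take such a tree for $\lambda$, and contract all edges whose bipartition has value greater than $k$. The nodes are now sets of facts. By the claim, no node contains both an outer and an inner fact. Root the tree. For a node $Y$, let $X$ be the union of $Y$ and all nodes below it. Then $X$ is cheap.

Fix a match $\pi$ of $q$ in $\mathrm{cl}(P)$. Let $X^\circ$ be the restriction of $\mathrm{cl}(X)$ to the boundary vertices of $X$ and the range of $\pi$. Obtain a fragment $\varphi_X$ from $X^\circ$ by replacing boundary vertices with the addresses of their images, boundary colors with their images, and all other elements with distinct free ones. Its cost is at most $k$.

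**Deriving the match.** We show $\varphi_X\in\Phi$ by induction from the leaves. Write $X=Y\cup X_1\cup\dots\cup X_j$, where the $X_i$ belong to the children of $Y$. Choose $Z\in\{C,T\}$ with $h(Y)\subseteq N(Z)$.

Map $Y$ into $J(Z,\Phi)$ by $h$, and map each $X_i^\circ$ onto the copy of $\varphi_{X_i}$. These maps agree on shared elements, since any element that $X_i$ shares with another part is in its boundary. By Lemma 23,
$$X^\circ\subseteq\mathrm{cl}(Y\cup X_1^\circ\cup\dots\cup X_j^\circ).$$
So $X^\circ$ maps into $\mathrm{cl}(J(Z,\Phi))$.

A boundary element of $X$ that occurs in $X_i$ is also in the boundary of $X_i$. Hence all boundary elements of $X$ are sent to the intended addresses and roles. Since $Z$ respects $\Phi$, we get $\varphi_X\in\Phi$.

At the root we have $X=P$, and $P^\circ$ contains the match $\pi$. Thus $J(Z,\Phi)\models q$, a contradiction. ∎

### Proof of Lemma 19

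**Correctness.** Say that a set of $\tau$-trees *represents* another if every context that avoids $q$ with some member of the second also avoids $q$ with some member of the first.

We show by induction that $\mathbf R_i(\tau)$ is a subset of $\mathbf T_i(\tau)$ that represents it. Let $C[T]\not\models q$ with $T\in\mathbf T_{i+1}(\tau)$. Replace the trees at the children of $u$ by members of the sets $\mathbf R_i$, one at a time and without creating a match. The result is formed in step 1 of Definition 18. By Lemma 17, it respects an interface that $C$ also respects. The tree kept for this interface avoids $q$ in $C$, again by Lemma 17.

Call a frame an *$i$-approximation* if it avoids $q$, its roots are saturated, and the trees at their children belong to the sets $\mathbf T_i$. By the previous paragraph, the algorithm answers "not entailed" exactly when an $H$-approximation exists. If $\mathcal K\not\models q$, truncating the frame of Lemma 15 gives one.

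Conversely, suppose that an $H$-approximation exists. Let $\Gamma_i$ be the set of pairs $(\tau,\Phi)$ such that some member of $\mathbf T_i(\tau)$ respects $\Phi$. Truncating a tree preserves the interfaces it respects, so $\Gamma_{i+1}\subseteq\Gamma_i$. Hence $\Gamma_j=\Gamma_{j+1}$ for some $j\le H$. By Lemma 17, $\mathbf T_{j+1}(\tau)$ then represents $\mathbf T_j(\tau)$ for all $\tau$.

In an $i$-approximation with $i\ge j$, the trees at distance $i-j$ below the children of roots belong to the sets $\mathbf T_j$. Replacing them one at a time by members of the sets $\mathbf T_{j+1}$ gives an $(i+1)$-approximation. So $i$-approximations exist for all $i$.

For each $i$ there are finitely many, and they are closed under truncation. König's lemma gives a saturated frame all of whose truncations avoid $q$. A match uses finitely many facts, so this frame avoids $q$. By Lemma 15, $\mathcal K\not\models q$.

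**Storing trees.** The kept trees can be very large. We store each by pointers to its immediate subtrees, together with a summary.

Let $d=n+k+2$, and let $N$ be the network on a node $u$ and its descendants. A *summary* of $N$ is a network that maps into $\mathrm{cl}(N)$, and into which every restriction of $\mathrm{cl}(N)$ to $u$ and at most $d$ further vertices maps. All these maps must fix $u$ and the colors.

Suppose that $N$ is part of a larger network and shares only the vertex $u$ with the rest. Then we may replace $N$ by a summary when testing for homomorphisms into the closure that send at most $d$ vertices into this part. One direction holds because the summary maps into $\mathrm{cl}(N)$, and the other follows from Lemma 23.

To compute a summary at $u$, replace the subtrees at its children by their summaries and form the closure. Take one copy of each restriction to $u$ and at most $d$ further vertices, up to renaming those vertices, and glue the copies at $u$. Since there are at most $2m$ colors, both the size of the result and the time needed are $2^{\mathrm{poly}(n+k)\,m}$.

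To test whether a tree respects $\Phi$, unfold it down to depth $k$ and use summaries from there on. No fragment in $\Phi$ has a longer address, so the replacement is valid. Then test all disjuncts and all fragments of cost at most $k$ by brute force. This takes time $2^{\mathrm{poly}(n+k)\,m}$. The final test $S\not\models q$ is done in the same way.

Saturation is tested by dynamic programming over the vectors of counts, with each count truncated just above its bound. There are $2^{O(m)}$ such vectors.

**Running time.** There are $H$ rounds. Each keeps at most $H$ trees, forms at most $H^{O(D)}$ candidates, and tests each against $2^b$ interfaces. In case (A), the last step also has $H^{O(D)}$ candidates. In case (B), there are $2^{O(m^3)}$ choices for the roots and $H^{O(mD)}$ choices for the trees below them. Since $\log H\le2^{\mathrm{poly}(n+k)}D^k$, the stated bounds follow.

Finally, fix $q$ and $k$ in case (A). Finding a candidate that respects a given interface is an NP search problem in the stored table, padded to size $2^{O(D^k)}$. The same is true of the last step. If $\mathrm P=\mathrm{NP}$, all these searches together take time $2^{O(D^k)}$. ∎

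### Proof of Theorem 22

**Upper bound.** We eliminate individual names, using fresh concept names. Write each atom with one name and one variable as $r(a,x)$, with $r$ possibly inverse. Replace it by $B_{r,a}(x)$, and assert $(\forall r.B_{r,a})(a)$. Replace $A(a)$ by $A(x),B_a(x)$, and replace $r(a,a')$ by $B_{r,a}(x),B_{a'}(x)$, each time with a fresh variable $x$. Add the corresponding assertions $(\forall r.B_{r,a})(a)$, and assert $B_a(a)$ for all names $a$ of $q$.

Entailment is preserved, because the fresh concept names can be interpreted minimally. The value of $\beta$ is unchanged. Now apply case (B) of Lemma 19.

**Lower bound.** Let $k=\beta(q)\ge1$. Take a disjunct $q'$ with a bond of size $k$. The bond divides one component of the graph of $q'$ into connected sets $V_0$ and $V_1$.

Build $P$ from a path with $2k+1$ edges and ends $w_0,w_1$ by attaching the variables in $V_\sigma$ as leaves to $w_\sigma$. Atoms $A(x)$ and $r(x,x)$ on these variables become plain facts. Every other atom $r(x,y)$ on them gets its own color along the path from $x$ to $y$, together with the implied plain facts.

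Let $e$ be the middle edge, and let $f_\sigma$ be a concept fact at a leaf in $V_\sigma$. Wire $i$ consists of the two path vertices at distance $i$ from $e$, with the color of the $i$-th atom of the bond between them. This is a $k$-cable.

We extend the KB $\mathcal K_z$ of Lemma 11 in two ways.

- All atoms of $q'$ without a variable from $V_0\cup V_1$ become assertions, with fresh individual names for their variables.
- Each atom $r(a,x)$ with $x\in V_0\cup V_1$, where $r$ may be inverse, gets a fresh transitive sub-role of $r$. We assert this role from $a$ to the initial top. We force it from parent to child whenever the child is a copy of $x$ or of a path vertex.

The second extension makes $r(a,x')$ hold for every copy $x'$ of $x$.

If $z\notin L$, Lemmas 10 and 11 give a match of the atoms on $V_0\cup V_1$ in every model. The two extensions complete it to a match of $q'$.

If $z\in L$, extend the model of Lemma 11 by distinct elements for the new individuals and by the required facts only. Suppose that a disjunct of $q$ has a match $\pi$ in this model. Since $q$ is typed, the range of $\pi$ consists of copies of leaves and new individuals.

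On these elements, the natural map $\theta$ to the terms of $q'$ is a homomorphism. Indeed, a walk of one color between two copies of leaves projects onto the entire path of one atom. By minimality, the matched disjunct is $q'$ and $\theta\circ\pi$ is an automorphism. After composing $\pi$ with its inverse, we may assume that $\theta\circ\pi$ is the identity.

Each atom between distinct variables in $V_0\cup V_1$ is now witnessed by a copy of its own path. A copy of a leaf has only one neighbor in the expansion, and $V_\sigma$ is connected. So all of $\pi(V_\sigma)$ is attached to one copy of $w_\sigma$. The atoms of the bond all use the unique path between these two copies. Hence $\pi$ extends to a section. This contradicts Lemma 10, since the expansion has no collision.

Thus $z\in L$ if and only if the extended KB does not entail $q$. We conclude as in the proof of Theorem 12. ∎
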